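# Nearly Tight Bounds for Gumbel-Max Sketching of Sparse Vectors That Depend on the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gumbel-Max sketch draws $k$ samples from a nonnegative vector, using noise that all vectors share. For an $n$-dimensional vector with $n^+$ positive elements, the FastGM method of Qi et al. has an expected time bound of $O(k\ln k+n^+)$. That bound needs the vector to be independent of the noise, which fails when inputs are built from earlier sketches. We show that one round of such feedback can raise the cost of FastGM to $\Omega(n^+k)$, and we determine how much of the speedup can be recovered.

Given a fully random hash function, our method *TreeGM* keeps the expected time $O(k\ln k+n^+)$ on each fixed vector. With high probability, it also takes $O(k\ln k+n^+\sqrt{k\ln n})$ time on all vectors simultaneously. Conversely, let $n$ be at least a sufficiently large polynomial in $n^+$ and $k$, and let $k$ be at least a large multiple of $\ln n$. Then every exact algorithm that obtains its noise from a random hash function with $O(\ln n)$-bit values needs, with overwhelming probability, $\Omega(n^+\sqrt{k/\ln n})$ hash evaluations on some vector. This holds however the noise is derived from the hash values, and it extends to precomputed tables made of small independent pages. In this regime, the worst-case time is therefore determined up to a factor $O(\ln n)$.

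## 1 Introduction

Let $E_{i,j}$, for $i\in[n]$ and $j\in[k]$, be independent $\mathrm{EXP}(1)$ variables, which we call the *noise*. The Gumbel-Max sketch of a nonzero, nonnegative vector $\vec v$ has the $k$ registers
$$s_j(\vec v)=\arg\min_{i:\,v_i>0}\frac{E_{i,j}}{v_i},\qquad j\in[k].$$
Each register is a sample drawn in proportion to the weights. Direct evaluation takes $O(n^+k)$ time. FastGM [1, 2] generates each row of the noise in increasing order and stops early, for an expected $O(k\ln k+n^+)$ generated values. Its analysis fixes the vector before drawing the noise. Applications can reverse this order.

**Similarity estimation.** Two sketches can be compared only if they use the same noise [3]. A search service thus keeps its noise for the lifetime of its index, and a client may choose a vector after seeing many sketches.

**Graph embedding.** NodeSketch [7], one of the applications in [1], forms the inputs of each stage from the sketches of the previous stage. If the stages share their noise, then these inputs depend on it. We do not claim that they are hard inputs, but the fixed-vector analysis does not cover them.

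We therefore fix the noise first and ask for the cost of the worst vector. The answer lies strictly between the two known running times. For example, let $n^+=k$ and let $n$ be a large fixed power of $k$. FastGM then goes from $k^{1+o(1)}$ on a fixed vector to $\Omega(k^2)$ on the worst vector, whereas the best possible worst-case time is $k^{3/2\pm o(1)}$. Our contributions are as follows.

- We give TreeGM, which is exact and stores no noise table. With a fully random hash function, with probability at least $1-1/n$, it sketches every vector in time $O\big(k\ln k+n^+\sqrt{k\ln(en/n^+)}\big)$ (Theorem 1).
- We show that a stored noise table, sorted both by rows and by columns, gives worst-case time $O((n+k)\ln^2(nk))$ with high probability. This is nearly linear for dense vectors (Theorem 2).
- Our main result is a lower bound of $\Omega(n^+\sqrt{k/\ln n})$ probes of $O(\ln n)$ bits for exact sketching (Theorem 3). For an absolute constant $\varepsilon>0$, it assumes $2\le n^+\le n^\varepsilon$ and $\varepsilon^{-1}\ln n\le k\le n^\varepsilon$. It allows any representation of the noise by independent pages of at most $n^\varepsilon$ bits, and $n^{1/4}$ further bits of arbitrary preprocessing.

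Section 2 reviews earlier work, and Section 3 fixes the models. The algorithms are in Section 4 and the lower bound is in Section 5.

## 2 Related Work

### 2.1 Fast Sketching

Fast similarity sketching [5], ProbMinHash [4], FastGM [1, 2] and DartMinHash [6] all stop generating random values once every register is settled. Their time bounds concern an input chosen independently of the hash function. We know of no earlier sketching method proved to beat $O(n^+k)$ by a power of $k$ on all vectors at once while producing independent registers. We also know of no lower bound that exceeds $n^++k$ by a power of $k$.

Our noise tree adapts the top-down construction of Maddison et al. [8] and is a priority search tree [9]. Theorem 2 scans sorted lists in the manner of the threshold algorithm [10].

### 2.2 Adaptive Inputs

Crosby and Wallach [11] used chosen inputs to slow down hash tables. Work on sketches under adaptive inputs mostly concerns accuracy. For example, Ahmadian and Cohen [12] attack MinHash cardinality sketches. Kapralov et al. [13] observe that adaptive queries might also increase the response time of Las Vegas locality-sensitive hashing. Our results concern only the time needed to compute the exact sketch.

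### 2.3 Probe Lower Bounds

A sketch is a matrix–vector product in which sums are replaced by minima. For square Boolean matrices, Larsen and Williams [14] and Chakraborty et al. [15] save a polynomial number of probes by balancing sparse submatrices against small ones. Their query algorithms use a preprocessed index and unlimited computation. TreeGM rests on a similar balance. The lower bounds in [15, 16] assume that the matrix is stored verbatim. That assumption would exclude FastGM, whose speed comes from representing the noise differently. We use a model close to that of sampling with cell probes [17].

For a single row, our hard problem is set disjointness. Babai et al. [18] proved a square-root lower bound for it under a product distribution. Bottesch et al. [19] obtained $\Theta(\sqrt{k(I+1)})$ for universe size $k$ and mutual information $I$. Section 5.5 is a counting argument of this kind. Our main task is to show that the costs of the rows add up, although the memory need not be organized by rows. For this we combine ideas from presampling [20, 21] and from learning heavy oracle queries [22]. We prove all the forms that we need.

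## 3 Problem Formulation

Throughout, $n,k\ge2$. In the algorithms we write $d=n^+$ and $\lambda=\ln(en/d)$. Let
$$y_j(\vec v)=\min_{i:\,v_i>0}E_{i,j}/v_i .$$
An output is *correct* if every register holds an index that attains this minimum.

**Model for the algorithms.** As in [1], an arithmetic operation, a logarithm and an evaluation of a fully random hash function each take constant time. Section 5.6 removes the need for real-valued hashes on the inputs used in the lower bound.

**Model for the lower bound.** The *memory* is a sequence of independent random *pages*. A page is an array of $w$-bit cells with an arbitrary joint distribution. The noise is defined on the same probability space and may be related to the memory in any way. For each input vector, an algorithm is a decision tree that probes cells adaptively and outputs $k$ indices. All of its randomness is in the memory. Computation is free, and neither the number of pages nor the length of an address is limited.

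A random hash function is the case of one uniform cell per page. The model also includes a stored noise table with an arbitrary index for each row, or for each small group of rows.

Let $\mathcal V_d$ be the set of nonzero vectors in $\{0,1,\dots,k\}^n$ with at most $d$ positive elements. Almost surely, none of them has a tie in any register.

## 4 Our Method

### 4.1 Basic Idea

FastGM abandons a row only when the row is exhausted or its timestamp exceeds $\max_j y_j$. A single late register therefore keeps all rows running.

**Example.** Let $d\ge2$ and $n\ge20d$. For $i=2,\dots,20d$, sketch the indicator vector of $\{1,i\}$, and keep $i$ if the first register holds $1$. With probability $e^{-1}-e^{-2}$ we have $E_{1,1}\in[1,2]$. Given such a value, each candidate is kept independently with probability at least $e^{-2}$. So at least $d-1$ candidates are kept with probability at least $1/2$.

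Now sketch the indicator vector of element $1$ and the first $d-1$ kept elements. It has $y_1\ge1$, so FastGM generates every entry below $1$ in these $d$ rows. The rows were selected using only the first column. Hence they have $(1-1/e)d(k-1)$ such entries in expectation, and the expected cost is $\Omega(dk)$.

One late register could be evaluated directly. The general case raises two questions.

**Question 1.** How can a row skip settled registers while keeping the noise consistent across vectors?

**Question 2.** How many registers can be late for the worst vector?

Section 4.2 answers the first, and inequality (1) in Section 4.4 answers the second.

### 4.2 A Building Block: The Noise Tree

Round $k$ up to a power of two. Row $i$ has a complete binary tree whose nodes are the pairs $u=(i,I)$, where $I\subseteq[k]$ is a dyadic interval. Hashing $u$ gives independent values $X_u\sim\mathrm{EXP}(1)$ and $c_u$, uniform in $I$. Define
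$$T_u=T_{\mathrm{parent}(u)}+X_u/|I|,\qquad E_{i,j}=\min\{T_u: u\text{ is in row }i,\ c_u=j\},$$
where the parent of a root has time $0$.

**Lemma 1.** *These $E_{i,j}$ are independent $\mathrm{EXP}(1)$ variables.*

*Proof.* Rows are independent, so consider one row. Let balls arrive in $k$ bins according to independent Poisson processes of rate $1$. Give node $(i,I)$ the first ball that arrives in $I$ after the time of its parent. Let $T_u$ and $c_u$ be the time and bin of this ball.

After time $T_u$, the processes in the two halves of $I$ start afresh and independently, by the strong Markov property. Induction on the height shows that the pairs $(T_u,c_u)$ have the joint law defined above.

Follow the path from the root to the leaf $\{j\}$. Until some node takes the first ball of bin $j$, that ball is later than the times of all nodes passed. The leaf therefore takes it if no ancestor does. Thus $E_{i,j}$ is the first arrival time in bin $j$. ∎

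In this realization, distinct nodes hold distinct balls.

### 4.3 Our Method TreeGM

Scale $\vec v$ so that $\sum_i v_i=1$. The *key* of a node $u$ in row $i$ is $T_u/v_i$. The *round* of a number $x$ is $\max\{0,\lceil\log_2x\rceil\}$.

**Step 1.** Generate the whole tree of a heaviest element $i^*$. Let $H$ be the round of $\max_jE_{i^*,j}/v_{i^*}$.

**Step 2.** Set all $y_j=\infty$ and create empty lists $L_0,\dots,L_H$. To *insert* a node, put it in the list for the round of its key, or drop it if that round exceeds $H$. Insert the root of every positive element.

**Step 3.** For $h=0,\dots,H$, let $U=\{j:y_j=\infty\}$, and stop if $U$ is empty. Otherwise keep $U$ fixed and remove nodes $u=(i,I)$ from $L_h$ until the list is empty. If $I\cap U=\emptyset$, discard $u$. If not, *expand* $u$ as follows:

- If its key is smaller than $y_{c_u}$, store the key in $y_{c_u}$ and set $s_{c_u}=i$.
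- Insert its children, if it has any.

Prefix sums for $U$ take $O(k)$ time per round and make each intersection test take constant time.

To check correctness, fix $j$. Every node with $c_u=j$ has key at least $y_j(\vec v)$. So $j$ belongs to $U$ up to and including the round of $y_j(\vec v)$, which is at most $H$. A minimizing node and all its ancestors have keys at most $y_j(\vec v)$, and their intervals contain $j$. They are therefore all expanded, and register $j$ is correct. It also follows that in round $h\ge1$,
$$U=\{j:y_j(\vec v)>2^{h-1}\}.$$

### 4.4 Complexity

We need two properties of the noise that do not refer to any vector.

**Lemma 2.** *With probability at least $1-1/(2n)$, all nonempty $S\subseteq[n]$ and $R\subseteq[k]$ satisfy*
$$|R|\sum_{i\in S}\min_{j\in R}E_{i,j}\le 8|S|\ln\frac{en}{|S|}+8|R|\ln\frac{ek}{|R|}.$$

*Proof.* Fix the two sizes and write the right side as $8(A+B)$. Then $A\ge\max\{|S|,\ln(en)\}$ and $B\ge\ln(ek)$. The left side is a sum of $|S|$ independent $\mathrm{EXP}(1)$ variables, so it exceeds $x$ with probability at most $2^{|S|}e^{-x/2}$. There are at most $e^{A+B}$ pairs $(S,R)$. The failure probability for these sizes is thus at most $e^{-2(A+B)}\le(e^2nk)^{-2}$. Sum over the $nk$ pairs of sizes. ∎

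Apply the lemma to the support of a normalized vector and to $R=\{j:y_j(\vec v)>x\}$. It gives $|R|x\le8d\lambda+8|R|\ln(ek)$. Hence, for all normalized vectors at once,
$$|\{j:y_j(\vec v)>x\}|\le\frac{16d\lambda}{x}\qquad\text{whenever }x\ge16\ln(ek).\tag{1}$$

Call a node *long* if $X_u\ge10^{-6}$.

**Lemma 3.** *With probability at least $1-1/(2n)$, the following holds for every $d$. If a set of $N\ge d\ln(en/d)$ nodes lies in $d$ rows and is closed under taking parents, then at least half of its nodes are long.*

*Proof.* Fix $N$. There are at most $N\le2^N$ choices of $d$ and at most $e^N$ choices of the rows. The set is then described by $d\le N$ bits for the roots and two bits per node for the children. This gives at most $(16e)^N$ sets. Each fails with probability at most $2^N10^{-3N}$. The product is at most $e^{-2N}$. Sum over $N\ge\ln(en)$. ∎

**Theorem 1.** *TreeGM is always correct. On a fixed vector, its expected time is $O(k\ln k+n^+)$. With probability at least $1-1/n$ over the hash function, its time on every vector is*
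$$O\Big(k\ln k+n^+\sqrt{k\ln(en/n^+)}\Big).$$

*Proof.* If $N$ nodes are expanded, the time is $O(d+k(H+1)+N)$.

*A fixed vector.* Use the realization in Lemma 1, and measure the balls of row $i$ by their times divided by $v_i$. All balls together then arrive at rate $k$. Let $y^*=\max_jy_j(\vec v)$, which is a maximum of $k$ independent $\mathrm{EXP}(1)$ variables. Expanded nodes hold distinct balls with keys at most $1+2y^*$. This is a stopping time, so
$$\mathbb EN\le k\,\mathbb E(1+2y^*)=O(k\ln k).$$
Since $v_{i^*}\ge1/d$, we have $\mathbb EH=O(\ln(dk))$. Finally, $k\ln d\le k\ln k+d$.

*All vectors.* Assume the conclusions of Lemmas 2 and 3. Lemma 2 for singletons gives $E_{i,j}\le8\ln(e^2nk)$, so $H=O(\ln(dk\lambda))$. The term $k(H+1)$ is within the claimed bound because
$$k\ln(d^2\lambda)=k\ln k+2k\ln\big(d\sqrt{\lambda/k}\big)\le k\ln k+2d\sqrt{k\lambda}.$$

We next count the long expanded nodes. A long node at depth $g$ in row $i$ has key at least $2x_{i,g}$, where
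$$x_{i,g}=\frac{10^{-6}\,2^g}{2kv_i}.$$
The depths with $x_{i,g}<16\ln(ek)$ contain $O(kv_i\ln k)$ nodes of row $i$, and hence $O(k\ln k)$ nodes over all rows.

At any other depth, a long node is expanded only if its interval contains a register with $y_j(\vec v)>x_{i,g}$. The intervals at one depth are disjoint. By (1), row $i$ contributes at most
$$\sum_g\min\Big\{2^g,\frac{16d\lambda}{x_{i,g}}\Big\}=O\big(\sqrt{d\lambda kv_i}\big)$$
such nodes, since the first argument doubles with $g$ and the second halves. As $\sum_i\sqrt{v_i}\le\sqrt d$, there are $O(k\ln k+d\sqrt{k\lambda})$ long expanded nodes in total.

If $N\ge d\lambda$, Lemma 3 bounds $N$ by twice this number. Otherwise $N\le\min\{d\lambda,2dk\}\le d\sqrt{2k\lambda}$. ∎

### 4.5 Dense Vectors

When the noise fits in memory, access by columns gives another bound.

**Theorem 2.** *Store every row and every column of the noise in sorted order, using $O(nk)$ space. With probability at least $1-1/n$, every vector can then be sketched in $O((n+k)\ln^2(nk))$ time.*

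*Proof.* Let $L=\ln(e^2nk)$ and assume the conclusion of Lemma 2. With probability at least $1-1/(2n)$, for all $x$, each row has $O(kx+L)$ entries at most $x$ and each column has $O(nx+L)$ such entries. This follows from Chernoff bounds at the powers of two between $1/(2nk)$ and $1$.

Normalize $\vec v$ and consider $x=1,2,4,\dots$ in turn. Let $R$ be the set of unsettled registers, and let $S=\{i:xv_i>32L/|R|\}$. Scan each row $i\in S$ up to the value $xv_i$. Scan each column in $R$ up to the value $32L/|R|$. These scans find every entry with $j\in R$ and $E_{i,j}\le xv_i$, so they settle all registers with $y_j(\vec v)\le x$.

Put $\Sigma=\sum_{i\in S}xv_i$. If $x>1$, then every $j\in R$ has $y_j(\vec v)>x/2$, and Lemma 2 gives
$$|R|\Sigma/2\le8L|S|+8L|R|\le|R|\Sigma/4+8L|R|.$$
Thus $\Sigma\le32L$, which also holds for $x=1$. The row scans cost $O(k\Sigma+nL)$ and the column scans cost $O(nL+kL)$. Since $y_j(\vec v)\le8nL$, only $O(L)$ values of $x$ are needed. ∎

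## 5 Lower Bound

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $2\le d\le n^\varepsilon$ and $\varepsilon^{-1}\ln n\le k\le n^\varepsilon$, and let every page have at most $n^\varepsilon$ bits. An algorithm that makes at most*
$$t=\varepsilon\,\frac{d\sqrt{k\ln n}}{w+\ln n}$$
*probes per vector is correct on all of $\mathcal V_d$ with probability at most $\exp(-n^{1/4})$.*

### 5.1 Basic Idea

Take a heavy reference element and a random set $R$ of about $\sqrt{k\ln n}$ registers. Choose the weights so that a light element beats the reference in about $\sqrt{k\ln n}$ registers. Then collect $d-1$ light elements that never beat it in $R$. An exact algorithm must confirm this for each of them, which amounts to $d-1$ instances of set disjointness.

A probe might help with many instances at once. To exclude this, we first fix a small part of the memory so that no other page is used by many elements. We then show that the algorithm behaves almost identically when each element has its own independent memory and each probe goes to just one of these memories. A typical element then receives too few probes.

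### 5.2 The Hard Vectors

Set
$$m=\lfloor n^{1/150}\rfloor,\quad z=\sqrt{k\ln m},\quad r=\lfloor z/16\rfloor,\quad W=\big\lceil\sqrt{k/\ln m}\,\big\rceil,\quad \eta=m^{-16},\quad\theta=m^{-7}.$$
For small $\varepsilon$ and large $n$, the numbers $d$ and $k$ and the page size are at most $m^{1/4}$. Moreover,
$$t\le\sqrt m,\qquad z\ge200\ln m,\qquad k/W\ge z/2,\qquad 8r/W\le\tfrac12\ln m.$$

Suppose that an algorithm violates the theorem. Only finitely many pages occur in its trees for $\mathcal V_d$, and we discard the others.

Call a row *balanced* if its sum is at most $2k$ and at least $3k/4$ of its entries exceed $1/8$. Since $k$ is large, the rows are independently balanced with probability at least $1/2$. So with probability at least $1-2^{-n}$ some row is balanced. There is therefore an index $o$ for which the event
$$\mathcal C=\{\text{the algorithm is correct on }\mathcal V_d\text{, and row }o\text{ is balanced}\}$$
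has probability at least $\exp(-2n^{1/4})$. From now on, $i$ ranges over $[n]\setminus\{o\}$.

Let $B_i=\{j:E_{i,j}<E_{o,j}/W\}$. Given row $o$, these sets are independent, and for $Z\subseteq[k]$,
$$\Pr(B_i\cap Z=\emptyset\mid\text{row }o)=\exp\Big(-\frac1W\sum_{j\in Z}E_{o,j}\Big).\tag{2}$$

For a set $S$ of at most $d-1$ elements other than $o$, consider the vector with weight $W$ at $o$ and weight $1$ on $S$. Let $A_S$ be its decision tree, and let $D_S$ be the set of registers in which $A_S$ does not output $o$. For singletons we write $A_i$ and $D_i$, and we let $O_i$ be the set of pages that $A_i$ touches. On $\mathcal C$,
$$D_i=B_i\qquad\text{and}\qquad D_S=\bigcup_{i\in S}D_i.\tag{3}$$

### 5.3 Fixing the Shared Pages

A *restriction* $\sigma$ specifies the contents of some pages. The other pages are *free*. We also write $\sigma$ for the event that the memory has these contents.

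**Lemma 4.** *There is a restriction $\sigma$ such that the measures $\mu=\Pr(\cdot\mid\sigma)$ and $\nu=\Pr(\cdot\mid\mathcal C\cap\sigma)$ have the following properties.*

*(a) If a randomized procedure adaptively reads at most $m^2$ whole pages, then its views under $\mu$ and $\nu$ have total variation distance at most $\eta$.*

*(b) For each free page $p$ and a uniformly random $i$, we have $\mu(p\in O_i)\le2\eta$.*

*(c) Fix any families $\mathcal B_i$ of subsets of $[k]$. With $\nu$-probability at least $1-\eta$, the fraction of $i$ with $B_i\in\mathcal B_i$ is within $\eta$ of the average over $i$ of $\Pr(B_i\in\mathcal B_i\mid\text{row }o)$.*

*Proof.* Let $\delta=\eta^2/m^3=m^{-35}$. Let $\Psi(\sigma)\in[0,t]$ be the expected number of pages of $O_i$ that $\sigma$ fixes, for uniform $i$ and conditional on $\mathcal C\cap\sigma$. Among the finitely many restrictions with $\Pr(\mathcal C\cap\sigma)>0$, choose one that maximizes
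$$\Phi(\sigma)=\ln\Pr(\mathcal C\mid\sigma)+\delta\ln\Pr(\sigma)+\Psi(\sigma).$$
Comparison with the empty restriction gives
$$\delta\ln\Pr(\mathcal C\cap\sigma)\ge\Phi(\sigma)-t\ge-3n^{1/4}.$$
Hence $\Pr(\mathcal C\cap\sigma)\ge e^{-\sqrt n}$.

For (a), we may fix the coins of the procedure. Let $\pi$ be the restriction formed by the free pages that it reads. The possible values of $\pi$ partition the event $\sigma$. There are at most $2^{m^3}$ of them, so the entropy of $\pi$ under $\nu$ is at most $m^3$. Let
$$K=\mathbb E_\nu\ln\frac{\nu(\pi)}{\mu(\pi)}\ge0,$$
and let $\Delta\ge0$ be the $\nu$-expected number of pages of $O_i$ that $\pi$ fixes.

Replace $\sigma$ by $\sigma\cup\pi$ and average under $\nu$. The first term of $\Phi$ increases by $K$, by Bayes' rule. The second changes by $\delta\,\mathbb E_\nu\ln\mu(\pi)\ge-\delta(m^3+K)$. The third increases by $\Delta$. Maximality therefore gives
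$$(1-\delta)K+\Delta\le\delta m^3=\eta^2.$$
Pinsker's inequality proves (a).

For the procedure that reads only $p$, the same inequality gives $\nu(p\in O_i)=\Delta\le\eta^2$. Applying (a) to the procedure that chooses $i$ and runs $A_i$ proves (b).

For (c), apply Hoeffding's inequality conditionally on row $o$. The exceptional event has unconditional probability at most $2e^{-2\eta^2(n-1)}$. Its $\nu$-probability is at most $e^{\sqrt n}$ times this, which is below $\eta$ because $\eta^2\ge n^{-1/4}$. ∎

The pages remain independent under $\mu$, while (3) holds under $\nu$. From now on, probes to fixed pages are answered from $\sigma$ and are not recorded.

### 5.4 Splitting the Memory

Consider the following experiment.

**Step 1.** Independently choose a uniform $r$-subset $R\subseteq[k]$, uniform elements $i_1,\dots,i_m$, and a uniform $J\in[m]$.

**Step 2.** For each $a\in[m]$, run $A_{i_a}$. Let $D^a$ be the resulting set of registers and $O^a$ the set of free pages touched. Set $g_a=1$ if $D^a\cap R=\emptyset$, and $g_a=0$ otherwise.

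**Step 3.** Let $Q$ consist of the $d-1$ smallest members of $\{a:g_a=1\}\cup\{J\}$, or of all its members if there are fewer. Run $A_S$ for $S=\{i_a:a\in Q\}$. *Accept* if $J\in Q$ and $D_S\cap R=\emptyset$.

Define $Q_0$ in the same way as $Q$, but without adding $J$. Let $G$ be the event that $J\in Q$ and $g_J=1$. Equivalently, $G$ is the event $J\in Q_0$. On this event $Q=Q_0$.

**Lemma 5.** *If the memory has law $\nu$, then the experiment accepts exactly when $G$ occurs, and $\Pr(G)\ge(d-1)/(2m)$.*

*Proof.* The first claim follows from (3). Since row $o$ is balanced, Markov's inequality gives $\sum_{j\in R}E_{o,j}\le8r$ with probability at least $3/4$. In that case, (2) with $Z=R$ is at least $m^{-1/2}$.

Apply Lemma 4(c) for each fixed $R$. With probability at least $3/4-\eta$, a fraction at least $m^{-1/2}-\eta$ of the sets $B_i$ avoid $R$. Then $\sum_ag_a$ is binomial with mean at least $\sqrt m/2$. Since $d\le m^{1/4}$, this sum is at least $d-1$ with probability $1-o(1)$. Thus $|Q_0|=d-1$ with probability at least $1/2$. Finally, $J$ is independent of $Q_0$. ∎

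The *split experiment* uses independent memories $M_0,\dots,M_m$, each with law $\mu$. In Step 2, the tree $A_{i_a}$ runs on $M_a$. In Step 3, each probe is routed as follows.

Let $\rho_a$ be the sequence of cells, with their values, that $A_S$ has so far read from $M_a$. Call a free page $p$ *likely for $a$* if
$$\mu(p\in O_{i_a}\mid\rho_a)\ge\theta.$$
Here $i_a$ and $\rho_a$ are treated as fixed, and the condition is that the memory agrees with $\rho_a$. When $A_S$ first probes a free page, its *owner* is the least $a\in[m]$ for which the page is likely, or $0$ if there is no such $a$. All probes of $A_S$ to that page are answered from the memory of its owner.

We will use the following observation.

> **(∗)** Suppose that $S$ is chosen without using $M_a$. Condition on the choices in Step 1, on all other memories, and on the run of $A_S$ so far. Then $M_a$ has law $\mu(\cdot\mid\rho_a)$.

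Indeed, once the other data are fixed, the routed run is a decision tree on $M_a$.

**Lemma 6.** *The joint law of $G$ and acceptance in the split experiment is within total variation distance $\xi=7m^{-5}$ of their joint law in the original experiment under $\nu$.*

*Proof.* Call a run *clean* if the sets $O^a$ are pairwise disjoint and, for each $a$, every page of $O^a$ that $A_S$ probes has owner $a$. We first bound the probability that a split run is not clean.

For $a\ne b$, the sets $O^a$ and $O^b$ are independent. Lemma 4(b) gives
$$\Pr(O^a\cap O^b\ne\emptyset)\le2t\eta.\tag{4}$$

Suppose that a page $p\in O^a$ receives an owner other than $a$. At that moment, either $p$ is not likely for $a$, or it is likely for some $b\ne a$.

For the first case, modify Step 3 by replacing $g_a$ with a constant bit. Then (∗) applies to $a$. At each probe, the probability that the page is not likely for $a$ and yet lies in $O^a$ is at most $\theta$. The true run always equals one of the two modified runs. This case therefore has total probability at most $2mt\theta$.

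For the second case, replace $g_b$ with a constant bit and apply (∗) to $b$. The conditioning in (∗) determines whether the next page lies in $O^a$ and is likely for $b$. If both hold, the page also lies in $O^b$ with conditional probability at least $\theta$. By (4), both hold at a given probe with probability at most $2t\eta/\theta$. Summing over the two bits, the probes and the pairs gives $4m^2t^2\eta/\theta$.

So a split run fails to be clean with probability at most
$$m^2t\eta+2mt\theta+4m^2t^2\eta/\theta\le\xi-\eta.$$

Now compare it with the original experiment under $\mu$. A *view* consists of the choices in Step 1 and the full contents of all touched free pages. A view determines every run. By applying the routing rule to it, we also determine the owners and whether the view is clean.

In a clean split run, each touched page is read from exactly one memory. A given clean view thus has the same probability in both experiments: the probability of the choices in Step 1, multiplied by the $\mu$-probabilities of the individual page contents. Hence the outcomes of the two experiments are within distance $\xi-\eta$.

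The original experiment reads at most $(m+1)t\le m^2$ pages. By Lemma 4(a), changing $\mu$ to $\nu$ adds at most $\eta$. ∎

### 5.5 Counting Probes

All probabilities in this subsection refer to the split experiment, and $\rho_a$ denotes the final sequence. Let $\ell=4t/(d-1)$, and let $F$ be the event that the experiment accepts and $|\rho_J|\le\ell$. We prove incompatible bounds on $\Pr(F)$.

**A lower bound on $\Pr(F)$.** On $G$, the routed run is the run for $Q_0$, which does not depend on $J$. In that run $\sum_a|\rho_a|\le t$, so at most $(d-1)/4$ indices have $|\rho_a|>\ell$. Hence
$$\Pr(G\text{ and }|\rho_J|>\ell)\le\frac{d-1}{4m}.$$
By Lemmas 5 and 6, the probability that $G$ occurs and the experiment accepts is at least $(d-1)/(2m)-\xi$. Therefore
$$\Pr(F)\ge\frac{d-1}{4m}-\xi\ge\frac1{5m}.\tag{5}$$

**The number of short sequences.** Fix $i_J=i$. For any current value of $\rho_J$, at most $t/\theta$ pages are likely for $J$, because $|O_i|\le t$. The next cell of $\rho_J$ lies in one of these pages or in one of the at most $t$ pages already represented in $\rho_J$. So there are fewer than $m^92^w$ choices for this cell and its value.

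These choices depend only on $i$ and the preceding sequence. Thus every possible $\rho_J$ of length at most $\ell$ belongs to a fixed family $\mathcal F_i$, which does not depend on $R$. For sufficiently small $\varepsilon$,
$$\ln|\mathcal F_i|\le\ell(w+9\ln m)\le8\varepsilon\sqrt{k\ln n}\le z/200.\tag{6}$$

**An upper bound on $\Pr(F)$.** Define the registers that a sequence nearly rules out:
$$Z(i,\rho)=\{j:\mu(j\in D_i\mid\rho)\le m^{-3}\}.$$
Write $Z=Z(i_J,\rho_J)$. The set $Q$ does not depend on $g_J$, so (∗) applies to $J$. At the end of the run, the conditioning in (∗) determines both $Z$ and acceptance. If $F$ occurs, then one of the following four events occurs.

1. *The experiment accepts and $R\not\subseteq Z$.* By (∗), we then have $g_J=0$ with conditional probability at least $m^{-3}$. By Lemmas 5 and 6, acceptance with $g_J=0$ has probability at most $\xi$. So this event has probability at most $m^3\xi=7m^{-2}$.

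2. *$D^J$ meets $Z$.* By (∗) and a union bound, this has probability at most $km^{-3}\le m^{-2}$.

3. *$\rho_J\in\mathcal F_{i_J}$, $R\subseteq Z$ and $|Z|\le k/2$.* The set $R$ is independent of $i_J$. It lies in a fixed set of at most $k/2$ registers with probability at most $2^{-r}$. By (6), this event has probability at most $e^{z/200}2^{-r}\le e^{-z/100}\le m^{-2}$.

4. *$\rho_J\in\mathcal F_{i_J}$, $D^J\cap Z=\emptyset$ and $|Z|>k/2$.* Let $\mathcal B_i$ consist of the sets that avoid some $Z(i,\rho)$ with $\rho\in\mathcal F_i$ and $|Z(i,\rho)|>k/2$. This event implies $D^J\in\mathcal B_{i_J}$. A balanced row has sum at least $k/32$ on any set of more than $k/2$ registers. So when row $o$ is balanced, (2) and (6) give
$$\Pr(B_i\in\mathcal B_i\mid\text{row }o)\le e^{z/200-k/(32W)}\le e^{z/200-z/64}\le m^{-2}.$$
By (3) and Lemma 4(c), $\nu(D_i\in\mathcal B_i)\le m^{-2}+2\eta$ for uniform $i$. The pair $(i_J,D^J)$ has the law of $(i,D_i)$ under $\mu$. By Lemma 4(a), this event has probability at most $m^{-2}+3\eta$.

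Adding the four bounds gives $\Pr(F)\le11m^{-2}$. For large $n$ this contradicts (5), which proves Theorem 3. ∎

### 5.6 Consequences

We keep the parameter ranges of Theorem 3.

**Exact algorithms.** Apply the theorem to an always-correct algorithm that is cut off after $t$ probes. With probability at least $1-\exp(-n^{1/4})$, some vector in $\mathcal V_d$ forces the original algorithm to make more than $t$ probes.

**Preprocessing.** Suppose the algorithm also receives, for free, $\lfloor n^{1/4}\rfloor$ bits computed from the entire memory and noise. A union bound over these strings shows that its probability of being correct on $\mathcal V_d$ within $t$ probes is still at most $(2/e)^{n^{1/4}}$.

**Comparison with TreeGM.** TreeGM fits the probe model with $w=O(\ln n)$. Let one cell hold $c_u$ together with $X_u$, rounded up to a multiple of $n^{-10}$ and capped at $n$. With probability $1-O(1/n)$ the cap is never reached. Each $E_{i,j}$ then changes by at most $2n^{-10}$.

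A comparison of two elements in one register, with integer weights at most $k$, is affected with probability $O(kn^{-10})$. There are at most $n^2k^3$ such comparisons. So with probability $1-O(1/n)$, all sketches on $\mathcal V_d$ are unchanged. For the rounded noise, Lemma 2 holds with $9$ in place of $8$, and long nodes remain long. The worst-case bound of Theorem 1 therefore persists.

Writing the output takes $\Omega(k)$ time. With $w=\Theta(\ln n)$, the optimal worst-case time on $\mathcal V_d$ thus lies between
$$\Omega\big(k+d\sqrt{k/\ln n}\big)\qquad\text{and}\qquad O\big(k\ln k+d\sqrt{k\ln n}\big).$$

## 6 Conclusions and Future Work

The near-linear cost of FastGM depends on the input being independent of the noise. For sparse vectors in a sufficiently large dimension, removing that assumption raises the optimal cost per positive element to $\sqrt k$, up to logarithmic factors. TreeGM attains this cost and keeps the usual bound on fixed vectors. No other way of generating the noise from a hash function improves it by more than a factor $O(\ln n)$.

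Three questions remain. The first is to close this logarithmic gap. The second concerns intermediate dimensions, which the small constant $\varepsilon$ in Theorem 3 leaves uncovered. With a stored table, Theorems 1 and 2 together give $k+\min\{n,n^+\sqrt k\}$ up to logarithmic factors, and we do not know whether this is optimal. The third is to find the cost when a few registers may be wrong, since our lower bound concerns exact sketches.

## References

[1] Y. Qi, P. Wang, Y. Zhang, J. Zhao, G. Tian, and X. Guan. Fast generating a large number of Gumbel-Max variables. *WWW*, 2020.

[2] Y. Zhang, P. Wang, Y. Qi, K. Cheng, J. Zhao, G. Tian, and X. Guan. Fast Gumbel-Max sketch and its applications. arXiv:2302.05176.

[3] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

[4] O. Ertl. ProbMinHash: A class of locality-sensitive hash algorithms for the (probability) Jaccard similarity. arXiv:1911.00675.

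[5] S. Dahlgaard, M. B. T. Knudsen, and M. Thorup. Fast similarity sketching. *FOCS*, 2017.

[6] T. Christiani. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547.

[7] D. Yang, P. Rosso, B. Li, and P. Cudré-Mauroux. NodeSketch: Highly-efficient graph embeddings via recursive sketching. *KDD*, 2019.

[8] C. J. Maddison, D. Tarlow, and T. Minka. A\* sampling. *NIPS*, 2014.

[9] E. M. McCreight. Priority search trees. *SIAM Journal on Computing*, 1985.

[10] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *PODS*, 2001.

[11] S. A. Crosby and D. S. Wallach. Denial of service via algorithmic complexity attacks. *USENIX Security*, 2003.

[12] S. Ahmadian and E. Cohen. Unmasking vulnerabilities: Cardinality sketches under adaptive inputs. arXiv:2405.17780.

[13] M. Kapralov, M. Makarov, and C. Sohler. On the adversarial robustness of locality-sensitive hashing in Hamming space. arXiv:2402.09707.

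[14] K. G. Larsen and R. Williams. Faster online matrix-vector multiplication. *SODA*, 2017.

[15] D. Chakraborty, L. Kamma, and K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. *STOC*, 2018.

[16] S. Garg, S. He, Y. Li, P. A. Papakonstantinou, and X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024.

[17] Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, and D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724.

[18] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. *FOCS*, 1986.

[19] R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. arXiv:1508.05189.

[20] D. Unruh. Random oracles and auxiliary input. *CRYPTO*, 2007.

[21] S. Coretti, Y. Dodis, S. Guo, and J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

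[22] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. *CRYPTO*, 2009.
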